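# Adaptive Noisy Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolet and Teytaud stated that one algorithm, without being told the noise model, is consistent on every increasing transformation of the noisy sphere. They also stated that it reaches precision $\epsilon$ with confidence $1-\delta$ in $O(\log(\log(1/\epsilon)/\delta)/\epsilon^p)$ evaluations, where $p=1$ for the scaled sphere and $p=2$ for the scaled and translated sphere. This note proves the three guarantees from Markov's inequality, and obtains both rates from one induction. The cutting rule is theirs, but the races are given deterministic lengths and compare square roots of averages. Some change of the race is necessary: with the race as originally printed, both rates are shown to fail by almost a logarithmic factor.

## 1 Introduction

The cost of optimizing a noisy fitness function depends on whether the noise vanishes at the optimum. This is seldom known in advance, so one wants a single algorithm for both situations. Building on [10], Rolet and Teytaud [11] proposed to shrink a box around the optimum by racing three points until two of them are separated. Their analysis rests on the empirical Bernstein inequality, on two estimates for the random halting time of a race, quoted from [8], and on a geometric lemma whose proof is omitted. The halting times are then summed, model by model.

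Race-based optimization under large noise was studied further in [6]. In dimension one, related interval-shrinking methods exist for unimodal functions [5,12] and for convex functions [4], where even the logarithmic factors have been removed. These works concern rates of order $1/\sqrt n$ or slower after $n$ evaluations. For the three guarantees together, the simplest earlier argument known to me is that of [11].

The proof below needs neither halting-time estimates nor variance estimates, for two reasons. First, the *square root* of an average of $[0,1]$-valued variables has a confidence radius that does not depend on their distribution. Second, the sample size can grow geometrically with the round number, whatever the races return, provided that it grows more slowly than a cut shrinks the box. Then a cut keeps the box on schedule, and a race without a winner shows that the box is already small enough.

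Both tools have a history. The square-root inequality is due to Okamoto [9] for binomial variables, and extends to bounded ones by Hoeffding's convexity argument [7]. Geometrically spaced tests appear in [8], predetermined sampling parameters in [12], and exponentially growing resampling in [1]. The three test points and the cut come from [10,11]. The contribution here is the combination that reduces the runtime analysis to one invariant, Eq. 4.

Section 2 fixes the framework. Section 3 explains why the printed race must be changed, and is not used afterwards. Sections 4 and 5 contain the whole proof. Section 6 shows that the proof also accommodates the Bernstein test.

## 2 Framework

The domain is an axis-parallel box $X\subset\mathbb R^D$ of diameter $d_0\in(0,1]$, containing an unknown optimum $x^*$. Each evaluation at $x\in X$ returns a fresh, independent draw of a random variable $Rand(x)$ such that

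$$Rand(x)\in[0,1],\qquad \mathbb E\,Rand(x)=f(x).\tag{1}$$

Nothing else is assumed about the noise. The models are those of [11].

**Transformed sphere.** $f(x)=g(\|x-x^*\|)$, with $g$ strictly increasing.

**Scaled and translated (S-T) sphere.** The special case $f(x)=\lambda\|x-x^*\|+c$, with $\lambda>0$ and $c\ge0$. Eq. 1 forces $c\le 1$.

**Scaled sphere.** The S-T sphere with $c=0$.

The algorithm is deterministic and knows only $X$ and a confidence parameter $\delta\in(0,1)$. It maintains a box, and *reaches precision $\epsilon$* when this box contains $x^*$ and has diameter at most $\epsilon$. Its cost is the number of evaluations. Logarithms are natural, and asymptotic notation refers to small $\epsilon$.

## 3 Lower Bounds for the Original Race

On $X=[0,1]$, Algorithm 3 of [11] runs as follows. Race number $n\ge0$ samples the midpoint and the endpoints of the current interval. After $T$ evaluations of each, it halts if two of the averages differ by at least

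$$\frac{6\ell}{T}+2\max_i\hat\sigma_i\sqrt{\frac{2\ell}{T}},\qquad\text{where }\ \ell=\log\frac{\pi^2T^2}{2\delta_n},\quad \delta_n=\frac{6\delta}{\pi^2(n+1)^2},$$

and the $\hat\sigma_i$ are the empirical standard deviations. The interval is then cut halfway between these two points. Since $\ell\ge2\log(2T)$, this rule pays a full logarithm rather than an iterated one.

**Proposition 1.** *Fix $\delta<1/4$. To reach precision $\epsilon$, this algorithm needs $\Omega(\log(1/\epsilon)/\epsilon)$ evaluations on some scaled sphere. On some S-T sphere, it needs $\Omega(\log(1/\epsilon)/\epsilon^2)$ evaluations with probability at least $1-3\delta>\delta$.*

**Proof.** A cut keeps at least a quarter of the interval, so some race must halt on an interval of length $w\le4\epsilon$.

For the first claim, take $Rand(x)=x$. Halting requires $w\ge6\ell/T$, hence $T/\log(2T)\ge3/\epsilon$, which gives the claim.

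For the second, take $Rand(x)=x/2+1/4\pm1/4$ with a fair sign. In a given race, let $s_i$ be the average of the first $T$ signs at point $i$. By Hoeffding's inequality [7], a sum of $m$ independent fair signs exceeds $t>0$ with probability at most $e^{-t^2/(2m)}$. So each of the eight inequalities

$$\pm s_1\le\sqrt{2\ell/T},\qquad s_i-s_j\le2\sqrt{\ell/T}\quad(i\ne j)$$

fails with probability at most $e^{-\ell}$. As $\sum_{n,T}e^{-\ell}=\delta/3$, they hold for all $n$ and $T$ with probability at least $1-3\delta$.

In that case $4\hat\sigma_1\ge\sqrt{1-s_1^2}\ge1-\sqrt{2\ell/T}$, so the halting threshold is at least $\sqrt{\ell/(2T)}$. Two averages differ by at most $(w+\sqrt{\ell/T})/2$. Halting thus requires $w\ge(\sqrt2-1)\sqrt{\ell/T}$, hence $T/\log(2T)=\Omega(1/\epsilon^2)$. □

The rates in Theorems 2 and 3 of [11] therefore require a modified race. The next two sections prove exactly those rates.

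## 4 A Square-Root Bound; Its Application to Races

**Lemma 1 (after [9,7]).** *Let $\hat\mu$ be the average of $n$ independent $[0,1]$-valued variables of mean $\mu$. For every $\eta>0$,*

$$P\left(\left|\sqrt{\hat\mu}-\sqrt\mu\right|>\eta\right)\le2e^{-n\eta^2}.$$

**Proof.** The case $\mu=0$ is trivial, so let $b=\sqrt\mu>0$. Take $a>0$ and put $z=a/b$. By convexity, $z^y\le1+(z-1)y$ for $y\in[0,1]$, so $\mathbb E z^{n\hat\mu}\le e^{nb^2(z-1)}$. Markov's inequality and $\log z\ge1-1/z$ give

$$P\left(z^{n\hat\mu}\ge z^{na^2}\right)\le e^{nb^2(z-1)-na^2(1-1/z)}=e^{-n(a-b)^2}.$$

The choice $a=b+\eta$ bounds the upper tail. The choice $a=b-\eta$ bounds the lower tail if $b>\eta$, and otherwise that tail is empty. □

This yields a race of fixed length, which may end in a draw. Here and below, ties are broken by a fixed rule.

> **Algorithm 1.** $Race(S,\eta,\delta')$, for a set $S$ of three points.
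>
> 1. Evaluate each $x\in S$ afresh $\lceil\log(6/\delta')/\eta^2\rceil$ times, and let $\hat f(x)$ be the average.
> 2. Let $good$ minimize $\hat f$ on $S$, and let $bad$ maximize it.
> 3. If $\sqrt{\hat f(bad)}-\sqrt{\hat f(good)}>2\eta$, return $(good,bad)$. Otherwise return *draw*.

By Lemma 1, with probability at least $1-\delta'$, we have $|\sqrt{\hat f}-\sqrt f|\le\eta$ at all three points. The triangle inequality then gives

$$\text{a pair is returned}\ \Rightarrow\ f(good)<f(bad),\tag{2}$$

$$\text{a draw is returned}\ \Rightarrow\ \sqrt{f(x)}-\sqrt{f(y)}\le4\eta\quad\text{for all }x,y\in S.\tag{3}$$

## 5 Upper Bounds for Noisy Optimization

The *test points* of a box are its center $m$ and the two points $m\pm\frac w2e_i$, where the coordinate vector $e_i$ is parallel to a longest side and $w$ is the length of that side. Given two distinct test points $good$ and $bad$, the *cut* keeps those points $x$ of the box for which $\|x-good\|\le\|x-bad\|$. Set

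$$q=e^{1/(5D)}.$$

> **Algorithm 2.** Start from $B_0=X$. For $k=1,2,\dots$:
>
> 1. Run $Race$ on the test points of $B_{k-1}$, with $\eta=q^{-k/2}$ and $\delta'=\delta/(k(k+1))$.
> 2. If a pair is returned, let $B_k$ be the corresponding cut of $B_{k-1}$. After a draw, let $B_k=B_{k-1}$.

Write $d_k$ for the diameter of $B_k$. Let $E$ be the event that Eqs. 2 and 3 hold in every round. Conditionally on the past, round $k$ violates them with probability at most $\delta/(k(k+1))$. These numbers sum to $\delta$, so $P(E)\ge1-\delta$. The rest of the proof is deterministic.

**Lemma 2.** *Let $B$ be a box with center $m$ and diameter $d>0$.*

*(a) Every cut of $B$ is a box with diameter in $(0,d/q]$.*

*(b) If $x^*\in B$, some test point $a$ satisfies $\|a-x^*\|-\|m-x^*\|\ge d/(8D)$.*

**Proof.** The longest side satisfies $w^2\ge d^2/D$.

(a) A cut changes only this side, whose length becomes $w/4$, $w/2$ or $3w/4$. The new squared diameter is positive and at most

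$$d^2-\tfrac7{16}w^2\le d^2e^{-7/(16D)}\le d^2/q^2.$$

(b) Choose the sign in $a=m\pm\frac w2e_i$ so that $\langle a-m,m-x^*\rangle\ge0$. Then

$$\|a-x^*\|^2-\|m-x^*\|^2\ge w^2/4\ge d^2/(4D).$$

Divide by $\|a-x^*\|+\|m-x^*\|\le2d$. □

**Theorem 1 (Consistency for the transformed sphere).** *On $E$, hence with probability at least $1-\delta$, every $B_k$ contains $x^*$ and $d_k\to0$.*

**Proof.** By Eq. 2, $x^*$ is closer to $good$ than to $bad$, so no cut removes it. Suppose that there are finitely many cuts. From some round on, the same three points then draw forever. Letting $k\to\infty$ in Eq. 3 shows that they have equal fitness, contrary to Lemma 2(b). So there are infinitely many cuts, and $d_k\to0$ by Lemma 2(a). □

**Theorem 2 (Rates for the S-T sphere and the scaled sphere).** *In the S-T sphere model, define*

$$H(r)=(64D)^2\left(\frac1{\lambda r}+\frac c{\lambda^2r^2}\right).$$

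*On $E$, simultaneously for all $\epsilon\in(0,d_0)$, Algorithm 2 reaches precision $\epsilon$ within*

$$45\,D\,H(\epsilon)\,\log\frac{6\,(2+5D\log H(\epsilon))^2}{\delta}$$

*evaluations. With constants depending only on $D$ and $\lambda$, this is*

$$O\!\left(\frac{\log(\log(1/\epsilon)/\delta)}{\epsilon^2}\right)\ \text{for every }c,\qquad O\!\left(\frac{\log(\log(1/\epsilon)/\delta)}{\epsilon}\right)\ \text{for }c=0.$$

**Proof.** The function $H$ is decreasing, and $H(r/q)\ge qH(r)$. We show by induction that

$$q^k\le H(d_k)\qquad\text{for all }k\ge0.\tag{4}$$

- *Start.* Some corner of $X$ is at distance at least $d_0/2$ from $x^*$. Since $f\le1$, we get $\lambda d_0\le2$, so $H(d_0)\ge1$.
- *Round $k$ is a cut.* By Lemma 2(a), $H(d_k)\ge qH(d_{k-1})\ge q^k$.
- *Round $k$ is a draw.* The box $B_{k-1}=B_k$ contains $x^*$, so $f\le\lambda d_k+c$ on it. Eq. 3 and Lemma 2(b) give

$$4q^{-k/2}\ \ge\ \frac{f(a)-f(m)}{\sqrt{f(a)}+\sqrt{f(m)}}\ \ge\ \frac{\lambda d_k}{16D\sqrt{\lambda d_k+c}}\ =\ \frac4{\sqrt{H(d_k)}}.$$

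This proves Eq. 4.

Let $K\ge1$ be the first round with $d_K\le\epsilon$, which exists by Theorem 1. Eq. 4 gives $q^{K-1}\le H(d_{K-1})\le H(\epsilon)$, so $K\le1+5D\log H(\epsilon)$. Put $L=\log(6(K+1)^2/\delta)>1$. Round $k\le K$ costs at most $3\lceil q^kL\rceil\le6q^kL$ evaluations. Since $q-1\ge1/(5D)$ and $q^2<3/2$, the total is at most

$$6L\,\frac{q^{K+1}}{q-1}\le45\,D\,H(\epsilon)\,L.$$

Finally, $H(\epsilon)=O(1/\epsilon^2)$ uniformly in $c\le1$, and $H(\epsilon)=O(1/\epsilon)$ when $c=0$. □

## 6 Discussion

Algorithm 2 uses none of $g$, $\lambda$, $c$ and $\epsilon$. It has the three guarantees stated in [11], under the same assumptions and with the iterated logarithms (Table 1). The two rates are the two terms of $H$. This also shows that the faster rate persists for $c>0$ as long as $\epsilon\ge c/\lambda$.

**Table 1.** Evaluations used by Algorithm 2 to reach precision $\epsilon$, with probability at least $1-\delta$.

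| Model | Evaluations | Statement in [11] |
|---|---|---|
| Transformed sphere | finite | Theorem 1 |
| S-T sphere | $O(\log(\log(1/\epsilon)/\delta)/\epsilon^2)$ | Theorem 2 |
| Sphere and scaled sphere | $O(\log(\log(1/\epsilon)/\delta)/\epsilon)$ | Theorem 3 |

Section 5 uses the race only through its cost and Eqs. 2 and 3. One may therefore keep the Bernstein test of [11], which is invariant under adding a constant to the fitness, and change only its schedule. This variant needs one quoted result [2, Theorem 1]. For $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, average $\hat\mu$ and empirical variance $V$ (normalized by $n$), and for $t>0$,

$$P\left(|\hat\mu-\mu|>\sqrt{2Vt/n}+3t/n\right)\le3e^{-t}.$$

In Algorithm 1, take $\lceil t/\eta^2\rceil$ samples per point, with $t=\log(15/\delta')$. Return a pair when

$$\hat f(bad)-\hat f(good)>6\eta^2+2\sqrt2\,\eta\max_i\hat\sigma_i.$$

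With probability at least $1-\delta'$, the quoted bound and that of Lemma 1 both hold at all three points. The former gives Eq. 2. For a draw, put $u=\sqrt{\hat f(bad)}$ and $v=\sqrt{\hat f(good)}$. The empirical variance of data in $[0,1]$ is at most their average, so $\max_i\hat\sigma_i\le u$ and

$$u(u-v)\le u^2-v^2\le6\eta^2+2\sqrt2\,\eta u.$$

If $u\le5\eta$, then $u-v\le5\eta$ trivially, and otherwise dividing by $u$ gives the same bound. Hence Eq. 3 holds with $7\eta$ in place of $4\eta$. Theorems 1 and 2 follow as before, with $112$ in place of $64$ and with $15$ in place of $6$ inside the logarithm.

The discussion in [11] also suggests, informally, an extension to non-radial fitness functions. That extension is not part of its theorems and is not claimed here. Nor is the dependence on $D$ in Theorem 2, cubic up to logarithms, claimed to be optimal.
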